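\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[english]{babel}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\X}{\mathsf{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\vspace{-30pt}\large\textbf{On limit theorems for irregular functions\\ of associated sequences with stochastically increasing pairs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strictly stationary associated sequences of uniform random variables, any two of which are stochastically increasing in each other. For $\alpha>1$, a function $f$ obeys the central limit theorem for all such sequences with covariances $O(k^{-\alpha})$ if and only if $\int_0^1f(u)^2(u(1-u))^{-1/\alpha}du<\infty$. For the same sequences, the invariance principle for partial sums holds if the modulus of continuity of $f$ is $o(1/\log(1/\delta))$, and can fail if it is $O(1/\log(1/\delta))$. The positive results rest on a covariance inequality for arbitrary square-integrable functions of such a pair. We also show that, among such pairs with covariance at most $r$, the largest total variation distance from independence has order $r\log^2(1/r)$ as $r\to0$.
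\end{abstract}

\textbf{Introduction}

For monotone functions of a stationary associated sequence, summability of covariances gives both the central limit theorem and the invariance principle \cite{NW}. The theory extends to Lipschitz functions and, under stronger decay assumptions, to indicators of half-lines (see \cite{Newman}, \cite{BS}, \cite{D14}). It says nothing about a general Borel function. Indeed, one of two associated uniform variables can be a function of the other while their covariance is arbitrarily small.

Demichev \cite{D15} assumed in addition that any two terms of the sequence are stochastically increasing in each other. He proved weak convergence of the empirical process for covariances $O(k^{-\alpha})$ with $\alpha>(5+\sqrt{17})/4$, whereas Louhichi \cite{Lou}, without this assumption, required $\alpha>4$. The assumption enters through an inequality of Matu{\l}a \cite{Mat} for indicators of half-lines, which extends to functions of bounded variation. The recent bound of Chatterjee's correlation by Spearman's \cite{AR} allows an arbitrary function of one variable, but still tests the other on half-lines. It is natural to ask which functions can be integrated against the empirical process under the assumptions of \cite{D15}.

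We show that the two directions of stochastic monotonicity, used together, remove the need for any regularity. For each $\alpha>1$ we find the exact class of functions which obey the central limit theorem for all these sequences. We also find the exact monotone covariance bound needed for bounded functions, and the sharp order of regularity needed for the invariance principle for partial sums. All limit theorems below concern one fixed function, and uniformity over classes of functions is not considered.

\textbf{Limit theorems}

A sequence $\X=\{X_k,\;k\in\mathbb Z\}$ is \emph{associated} if any two bounded coordinate-wise nondecreasing functions of finitely many of its terms have nonnegative covariance. Nondecreasing functions of independent variables are associated. We use two further facts about square-integrable associated sequences. First, for finite $I,J$ and functions $F,G$ with coordinate-wise Lipschitz constants $\Lip_i$,
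\begin{equation}
|\cov(F(X_i,\,i\in I),G(X_j,\,j\in J))|\le\sum_{i\in I}\sum_{j\in J}\Lip_i(F)\Lip_j(G)\,\cov(X_i,X_j)\label{lip}
\end{equation}
\cite[Theorem 1.5.3]{BS}. Second, if $\X$ is strictly stationary with summable covariances and $g$ is Lipschitz, then $\{g(X_k)\}$ obeys the central limit theorem, the limit variance being the sum of its covariances \cite{Newman}.

We write $\mathsf{SI}(X|Y)$ if $\Prob(X>x\,|\,Y=y)$ is nondecreasing in $y$ for each $x$. For $X,Y$ uniform on $[0,1]$, the relations $\mathsf{SI}(X|Y)$ and $\mathsf{SI}(Y|X)$ hold together exactly when
$$H(s,t)=\Prob(X\le s,\,Y\le t)-st$$
is concave in each variable \cite[Corollary 5.2.11]{Nel}. Let $\mathcal S$ be the class of strictly stationary associated sequences with uniform marginals on $[0,1]$ which satisfy the condition of \cite{D15}:

{\sf(SI)} $\mathsf{SI}(X_k|X_l)$ for all $k\ne l$.

Let $\mathcal S_\alpha$ consist of those $\X\in\mathcal S$ for which $\cov(X_0,X_k)=O(k^{-\alpha})$. For an integrable Borel function $f$ on $[0,1]$ put
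$$S_n(f)=\sum_{k=1}^n(f(X_k)-\E f(X_k)),\qquad G_n(f)=S_n(f)/\sqrt n.$$
We say that $f$ obeys the \emph{central limit theorem} (CLT) if $\sigma^2(f)=\sum_{k\in\mathbb Z}\cov(f(X_0),f(X_k))$ converges absolutely and $G_n(f)$ converges in law to $N(0,\sigma^2(f))$. Set
$$q(u)=u(1-u),\qquad \|f\|_{(\alpha)}^2=\int_0^1f(u)^2q(u)^{-1/\alpha}\,du.$$

\textbf{Theorem 1}. \emph{Let $\alpha>1$ and let $f$ be integrable. If $\|f\|_{(\alpha)}<\infty$, then $f$ obeys the CLT for every $\X\in\mathcal S_\alpha$. If $\|f\|_{(\alpha)}=\infty$, there is a reversible Markov chain $\X\in\mathcal S_\alpha$ for which the sequence $G_n(f)$ is not tight.}

The condition resembles that of Doukhan, Massart and Rio \cite{DMR} for strongly mixing sequences, but members of $\mathcal S_\alpha$ need not be strongly mixing. For example, take the Gaussian sequence with correlations $(\sin(k/d)/(k/d))^{2d}$, where $d\ge\alpha/2$ is an integer. It belongs to $\mathcal S_\alpha$ after transformation to uniform marginals. Its spectrum lies in $[-2,2]$, so it is determined by its remote past.

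Both directions in {\sf(SI)} are needed. Let $X_k=\sum_{j\ge1}2^{-j}\varepsilon_{k-j}$ with independent fair bits $\varepsilon_i$. This sequence is associated, has exponentially decaying covariances, and satisfies $\mathsf{SI}(X_k|X_0)$ for $k>0$. If $\omega_j(x)$ are the binary digits of $x$, then $f=\sum_j(2\omega_j-1)/j$ has moments of all orders. Yet $S_n(f)$ is a Rademacher sum with variance of order $n\log^2n$, so $G_n(f)$ is not tight by the Paley--Zygmund inequality.

\textbf{Corollary 1}. \emph{Let $\X$ be a strictly stationary associated sequence with a continuous marginal distribution function $F$. Assume {\sf(SI)} and $\cov(F(X_0),F(X_k))=O(k^{-\alpha})$ with $\alpha>1$. Then every Borel $f$ with $\E|f(X_0)|^p<\infty$ for some $p>2\alpha/(\alpha-1)$ obeys the CLT.}

\textbf{Proof}. We have $\{F(X_k)\}\in\mathcal S_\alpha$ and $X_k=F^{-1}(F(X_k))$ a.s. Since $p/(p-2)<\alpha$, H\"older's inequality gives $\|f\circ F^{-1}\|_{(\alpha)}<\infty$. $\square$

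For bounded functions, summability of covariances falls short by exactly one logarithm. The obstruction is the open set
$$B=\bigcup_{i\ge3}\left(2^{-i},\;\tfrac32\,2^{-i}\right).$$

\textbf{Theorem 2}. \emph{Let $\theta_k>0$ be nonincreasing, and consider the sequences $\X\in\mathcal S$ with $\cov(X_0,X_k)\le\theta_k$, $k\in\mathbb N$. If $\sum_k\theta_k\log k<\infty$, then every bounded Borel function obeys the CLT for each of them. Otherwise $|G_n(\mathbb I_B)|\to\infty$ in probability for one of them.}

By the \emph{invariance principle} we mean convergence of $S_{\lfloor nt\rfloor}(f)/\sqrt n$ in $D([0,1])$ to a Brownian motion with variance $\sigma^2(f)$. Put
$$e_\alpha(f,L)=\inf\{\|f-g\|_{(\alpha)}:\;\Lip(g)\le L\}.$$
The condition of Theorem 1 says precisely that $e_\alpha(f,L)\to0$ as $L\to\infty$. If $f$ has modulus of continuity $\omega_f$, then linear interpolation gives $e_\alpha(f,L)=O(\omega_f(1/L))$.

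\textbf{Theorem 3}. \emph{Let $\alpha>1$. If $e_\alpha(f,L)=o(1/\log L)$, then the invariance principle holds for every $\X\in\mathcal S_\alpha$. It fails for some $\X\in\mathcal S_\alpha$ and some continuous $f$ with $\omega_f(\delta)=O(1/\log(1/\delta))$, and hence with $e_\alpha(f,L)=O(1/\log L)$.}

In the counterexample the CLT holds by Theorem 1, and every pair has a Farlie--Gumbel--Morgenstern law. A different separation of the two limit theorems, for $\beta$-mixing sequences, is given in \cite{GV}.

The positive statements are based on the following result for a single pair. For $r>0$ let $\mathcal P_r$ be the set of pairs with uniform marginals such that $\mathsf{SI}(X|Y)$, $\mathsf{SI}(Y|X)$, and Spearman's coefficient $12\,\cov(X,Y)$ is at most $r$. Let $\mathsf b(X,Y)$ be the supremum of $|\Prob((X,Y)\in D)-\mathrm{area}(D)|$ over Borel sets $D\subset[0,1]^2$. Let $\mathsf a(X,Y)$ be the same supremum over products of two Borel sets. These are the coefficients of absolute regularity and of strong mixing of the pair. Put $w_r=r/(r+q)$.

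\textbf{Theorem 4}. \emph{For $(X,Y)\in\mathcal P_r$ and all $f,g\in\mathsf L_2([0,1])$,
\begin{equation}
|\cov(f(X),g(Y))|\le2\left(\int_0^1f^2w_r\right)^{1/2}\left(\int_0^1g^2w_r\right)^{1/2}.\label{main}
\end{equation}
Moreover, as $r\to0$,}
\begin{equation}
\sup_{\mathcal P_r}\mathsf a(X,Y)\asymp r\log(1/r),\qquad\sup_{\mathcal P_r}\mathsf b(X,Y)\asymp r\log^2(1/r).\label{orders}
\end{equation}

For quadrants $D$, the inequality of \cite{Mat} gives the bound $r/3$. To prove (\ref{main}) we bound an operator and its adjoint in the variation seminorm and transfer the bound to a Hilbert space. This transfer is the principle of Krein and Lax \cite{Lax}. Stochastic monotonicity in both directions was used in a related way in \cite{Sch} to obtain monotone canonical scores.

Below, $K$ and $c$ denote positive constants which may change from line to line. We prove the positive statements now and give the examples in the next section.

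\textbf{Proof of Theorem 4, upper bounds}. The function $H$ is separately concave and vanishes on the boundary of the square, so $H\ge0$. Also $\iint H=\cov(X,Y)\le r/12$.

We may assume that $H$ is a polynomial. Indeed, its bivariate Bernstein polynomials $H_n$ are separately concave, $st+H_n$ is a copula, $H_n\le H$ by Jensen's inequality, and $H_n\to H$ uniformly. Inequality (\ref{main}) passes to the limit for continuous $f,g$ and then extends to $\mathsf L_2$. The coefficient $\mathsf b$ is lower semicontinuous under weak convergence.

A concave function $\gamma$ with $\gamma(0)=\gamma(1)=0$ satisfies $\max\gamma\le2\int\gamma$. Applied to $t\mapsto\int H(s,t)ds$, this gives $\int H(s,t)ds\le r/6$. Now fix $t$, let $\gamma=H(\cdot,t)$, and let $V$ denote total variation on $[0,1]$. Integrating by parts twice,
$$V(q\gamma')\le-\int q\gamma''+\int|\gamma'|=2\int\gamma+2\max\gamma\le6\int\gamma.$$
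Since also $\gamma\le q(t)$, we obtain
\begin{equation}
V(qH_s(\cdot,t))\le\min\{r,\,6q(t)\}.\label{var}
\end{equation}
The function $\gamma'+t$ is monotone with values in $[0,1]$, so $V(\gamma')\le1$. Hence $V((q+r)H_s(\cdot,t))\le2r$.

In the Hilbert space $\mathsf L_2(du/(q+r))$ consider the finite rank operator and its adjoint
$$Ag(s)=(q(s)+r)\int H_{st}(s,t)g(t)\,dt,\qquad A^*f(t)=(q(t)+r)\int H_{st}(s,t)f(s)\,ds.$$
Then $\cov(f(X),g(Y))=\langle f,Ag\rangle$, and (\ref{main}) means that $\|A\|\le2r$. As $H_s(s,0)=H_s(s,1)=0$, for a polynomial $g$ we have
$$Ag(s)=-\int(q(s)+r)H_s(s,t)g'(t)\,dt,$$
whence $V(Ag)\le2rV(g)$. By symmetry $V(A^*f)\le2rV(f)$ for a polynomial $f$.

Suppose that $\lambda=\|A\|>0$, and take nonzero $f,g$ with $Ag=\lambda f$ and $A^*f=\lambda g$. They are polynomials. Neither is constant, because $A1=A^*1=0$. Multiplying the inequalities $\lambda V(f)\le2rV(g)$ and $\lambda V(g)\le2rV(f)$, we get $\lambda\le2r$. This proves (\ref{main}). The upper bound for $\mathsf a$ follows by taking $\varepsilon=r$ in
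\begin{equation}
\int_0^1w_r\le2\varepsilon+r\int_\varepsilon^{1-\varepsilon}\frac{du}{q(u)}\le2\varepsilon+2r\log(1/\varepsilon),\qquad0<\varepsilon\le1/2.\label{wint}
\end{equation}

To estimate $\mathsf b$, let $r\le1/2$, $\tau(x)=1/(1+e^{-x})$ and $h(x,y)=H(\tau(x),\tau(y))$. This is a Schwartz function, since $H$ is divisible by $q(s)q(t)$. We have $\tau'(x)=q(\tau(x))\le e^{-|x|}$, so (\ref{var}) gives $\int|h_{xx}|\,dx\le\min\{r,6e^{-|y|}\}$. Together with the symmetric bound, this yields
$$\iint|\Delta h|\le Kr\log(1/r).$$
The map $\Delta h\mapsto h_{xy}$ is a Calder\'on--Zygmund operator and hence has weak type $(1,1)$ \cite[Chapters II, III]{St}. Thus the set $\{h_{xy}<-z\}$ has area at most $Kr\log(1/r)/z$ for $z>0$. On the other hand, $H_{st}\ge-1$ implies $h_{xy}\ge-e^{-|x|-|y|}$. So the same set has area at most $2\log^2(1/z)$ for $z<1$ and is empty for $z\ge1$. Consequently,
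$$\mathsf b(X,Y)=\iint(h_{xy})_-\le\int_0^r2\log^2(1/z)\,dz+Kr\log(1/r)\int_r^1\frac{dz}z\le Kr\log^2(1/r).\quad\square$$

\textbf{Proof of Theorems 1 and 2, sufficiency}. Put $r_k=12\,\cov(X_0,X_k)$ and $w=1+\sum_{k\ge1}w_{r_k}$. Here $w_0=0$, which corresponds to an independent pair. By (\ref{main}),
\begin{equation}
\E G_n(f)^2\le\sum_{k\in\mathbb Z}|\cov(f(X_0),f(X_k))|\le4\int f^2w.\label{second}
\end{equation}
Thus $\sigma(f)=\lim_n\|G_n(f)\|_2$ is a continuous seminorm on $\mathsf L_2(w\,du)$.

Suppose that $w$ is integrable. Then $\sum r_k<\infty$, so Lipschitz functions obey the CLT. They are dense in $\mathsf L_2(w\,du)$, and (\ref{second}) is uniform in $n$. Hence every $f\in\mathsf L_2(w\,du)$ obeys the CLT \cite[Theorem 4.2]{Bil}.

In Theorem 1 we have $w\le1+\sum_k\min\{1,Kk^{-\alpha}/q\}\le Kq^{-1/\alpha}$. In Theorem 2, (\ref{wint}) with $\varepsilon=k^{-2}$ gives $\int w_{r_k}\le2k^{-2}+48\,\theta_k\log k$ for $k\ge2$. In both cases $w$ is integrable and the functions in question belong to $\mathsf L_2(w\,du)$. $\square$

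\textbf{Proof of Theorem 3, sufficiency}. We begin with a moment estimate of the kind used in \cite{SY} and \cite{D15}. Fix $1<a<\min\{2,\alpha\}$ and $2<p<1+a$. Let $\Lip(g)\le L$, $S=S_n(g)$ and $S'=S_{2n}(g)-S_n(g)$. Then $|S|\le Ln$ and $\sum_{k\le2n}kr_k\le Kn^{2-a}$. By (\ref{lip}) and (\ref{second}),
$$\E|S|^{p-1}|S'|\le(\E S^2)^{p/2}+|\cov(|S|^{p-1},|S'|)|\le K\left(\|g\|_{(\alpha)}^pn^{p/2}+L^pn^{p-a}\right),$$
and the same holds with $S$ and $S'$ interchanged. Since $|x+y|^p\le|x|^p+|y|^p+K(|x|^{p-1}|y|+|x||y|^{p-1})$, the difference $\E|S_{2n}(g)|^p-2\E|S_n(g)|^p$ has an upper bound of the same form. As $p-a<1<p/2$, iteration gives
\begin{equation}
\E|S_n(g)|^p\le K\left(\|g\|_{(\alpha)}^pn^{p/2}+L^pn\right),\qquad n=1,2,4,\dots\label{pmom}
\end{equation}

Put $M_d(h)=2^{-d/2}\max_{k\le2^d}|S_k(h)|$. Splitting $\{1,\dots,k\}$ into dyadic blocks, we get
$$\|M_d(h)\|_v\le2^{-d/2}\sum_{i=0}^d2^{(d-i)/v}\|S_{2^i}(h)\|_v,\qquad v\ge1.$$
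With $\nu=1/2-1/p$, estimates (\ref{second}) and (\ref{pmom}) now yield
$$\|M_d(f-g)\|_2\le K(d+1)\|f-g\|_{(\alpha)},\qquad\|M_d(g)\|_p\le K\left(\|g\|_{(\alpha)}+(d+1)2^{-\nu d}L\right).$$
By assumption there are $g_d$ with $\Lip(g_d)\le2^{\nu d}/(d+1)$ and $d\,\|f-g_d\|_{(\alpha)}\to0$. Then $M_d(f-g_d)\to0$ in $\mathsf L_2$, while $M_d(g_d)$ is bounded in $\mathsf L_p$. Hence the variables $\max_{k\le n}S_k(f)^2/n$ are uniformly integrable, which gives tightness \cite[Theorems 8.4 and 15.5]{Bil}.

For Lipschitz $g$, the normalised sums over finitely many disjoint time intervals are asymptotically normal. By (\ref{lip}), their joint characteristic function at a fixed point differs from the product of the marginal ones by $O(n^{-1}\sum_{k\le n}kr_k)=o(1)$. So the finite dimensional distributions converge for $g$, and by (\ref{second}) they converge for $f$. $\square$

\textbf{Optimality}

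The first example is an independence Metropolis--Hastings chain, whose monotonicity is known from \cite{CT}. Chains with long holding times serve a similar purpose in \cite{DMR}, and the regeneration argument is standard (cf.\ \cite{Chen}).

\textbf{Proof of Theorem 1, necessity}. Let $p$ be the probability density on $[0,1]$ proportional to $\min\{u,1/2\}^{1/\alpha}$. From a state $x$, draw $Y$ with density $p$ and an independent uniform $U$. Move to $Y$ if $Up(Y)\le p(x)$, and stay at $x$ otherwise. The transition kernel is
$$\min\{p(x),p(y)\}\,dy+\lambda(x)\delta_x(dy),\qquad p(x)/2\le1-\lambda(x)\le p(x).$$
It is reversible with respect to the uniform law. Let $\X$ be the stationary chain.

Run two copies from $x<x'$ with the same draws. If the lower one moves, the copies merge. If only the upper one moves, then $p(Y)>p(x)$, so $Y>x$. Hence the kernel is stochastically monotone. Together with reversibility this gives {\sf(SI)}. It also gives association, since by quantile transformations each finite segment of $\X$ is a nondecreasing function of independent uniform variables. The coupling shows that $0\le\E(X_k|X_0=x')-\E(X_k|X_0=x)\le\lambda(x)^k$. Therefore
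$$\cov(X_0,X_k)\le\int_0^1\lambda^k\le\int_0^1e^{-kp/2}=O(k^{-\alpha}),$$
and $\X\in\mathcal S_\alpha$.

Assume that $G_n(f)$ is tight. We show that $\int f(u)^2u^{-1/\alpha}du<\infty$. Applied to $f(u)$ and to $f(1-u)$, this proves that either $\X$ or $\{1-X_k\}$ is the required example. As $\alpha>1$, we may suppose that $\int f=0$.

Let $A=[1/2,1]$ and $\Prob_A=\Prob(\,\cdot\,|X_0\in A)\le2\Prob$, and let $0=\tau_0<\tau_1<\cdots$ be the times of visits to $A$. From every point of $A$ the next state has density $p$. So under $\Prob_A$ the blocks $(X_{\tau_{i-1}+1},\dots,X_{\tau_i})$ are i.i.d., and by Kac's formula their mean length is at most $2$. Let $Z_i$ be the sum of $f$ over the $i$th block.

Given $\varepsilon<1/2$, choose $x$ with $\Prob_A(|S_k(f)|>x\sqrt k)\le\varepsilon$ for all $k$. Stopping at the first $\tau_i\le n$ with $|S_{\tau_i}(f)|>2x\sqrt n$, we get
$$(1-\varepsilon)\,\Prob_A\Big(\max_{\tau_i\le n}|S_{\tau_i}(f)|>2x\sqrt n\Big)\le\Prob_A(|S_n(f)|>x\sqrt n)\le\varepsilon.$$
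Since $\Prob_A(\tau_N\le3N)\to1$, the sequence $(Z_1+\dots+Z_N)/\sqrt N$ is tight. If $\varphi$ is the characteristic function of $Z_1$, it follows that $N(1-|\varphi(t/\sqrt N)|^2)$ is bounded for some $t>0$. By Fatou's lemma $Z_1-Z_2$, and hence $Z_1$, is square-integrable.

Restriction to $\{\tau_1=1\}$ gives $\int_Af^2<\infty$. A block consisting of $j$ copies of $y\notin A$ followed by $z\in A$ has density $p(y)^2\lambda(y)^{j-1}$, and for it $Z_1=jf(y)+f(z)$. Consequently,
$$\int_0^{1/2}f^2p^2\sum_{j\ge1}j^2\lambda^{j-1}<\infty.$$
The sum is at least $(1-\lambda)^{-3}\ge p^{-3}$, so $\int f^2/p<\infty$. $\square$

The next examples are perturbations of a product of concave functions. For $m\ge3$ put
$$\ell_m(s)=\log_2(1+4^ms)-s\log_2(1+4^m).$$
This function is concave, vanishes at $0$ and $1$, and satisfies $0\le\ell_m\le3m$, $|\ell_m'|\le2\cdot4^m$ and $\int|\ell_m'|\le6m$. On $[2^{-m},1/4]$ we have $\ell_m\ge m/4$ and $s^2\ell_m''(s)\le-1/4$.

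Call $\phi\in C_c^\infty((1,2)^2)$ \emph{admissible} if $|\phi|\le1$, $\phi_{xx}\le1/64$ and $\phi_{yy}\le1/64$. For such $\phi$ the function
$$\Gamma_{m,\phi}(s,t)=\ell_m(s)\ell_m(t)+m\sum_{i,j=3}^m\phi(2^is,2^jt)$$
is separately concave, and $0\le\Gamma_{m,\phi}\le10m^2$. Indeed, the summands have disjoint supports in $[2^{-m},1/4]^2$. On this square $s^2\partial_s^2\Gamma_{m,\phi}\le-m/16+4m/64=0$, and likewise for $t$.

Fix $\beta\in C_c^\infty((1,2))$ with $0\le\beta\le1$, $|\beta'|\le1$, $|\beta''|\le1/64$ and $\beta(3/2)>0$. Then $\phi_0(x,y)=\beta(x)\beta(y)$ is admissible. With $h_m(s)=\sum_{i=3}^m\beta(2^is)$ we have
\begin{equation}
\Gamma_{m,\phi_0}(s,t)=\ell_m(s)\ell_m(t)+mh_m(s)h_m(t),\qquad\int_Bh_m'=(m-2)\beta(3/2).\label{hm}
\end{equation}

We also need a quantitative form of Ornstein's non-inequality \cite{Orn}. Its version for separately convex functions is due to Conti, Faraco and Maggi \cite{CFM}. To get the bounds required here we give a proof by Riesz products, in the spirit of \cite{KW}.

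\textbf{Lemma 1}. \emph{For each $m\ge3$ there is an admissible $\phi$ with $|\phi_{xy}|\le2^m$ and $\iint|\phi_{xy}|\ge cm$, where $c>0$ is absolute.}

\textbf{Proof}. For $z\in[-1,1]^m$ put $R_i=\prod_{l\le i}(1+z_l)\ge0$ and $Q(z)=\sum_{i=1}^m(-1)^iR_{i-1}z_i$. Then $|Q|\le2^m$. If $z_1=\dots=z_{i-1}=1$ and $z_i=-1$, then
$$|Q|=\Big|\sum_{l<i}(-1)^l2^{l-1}+(-1)^{i-1}2^{i-1}\Big|\ge2^{i-1}.$$
Thus $\E|Q|\ge m/2$ when the $z_i$ are independent fair signs. Approximating a square wave, we find a smooth $1$-periodic $\psi$ with $|\psi''|\le1$ such that the mean of $|Q(\psi''(u_1),\dots,\psi''(u_m))|$ over $u\in[0,1]^m$ exceeds $m/3$.

Take $\chi\in C_c^\infty((1,2)^2)$ with $0\le\chi\le1$ and $\iint\chi\ge1/2$. Set $u_i=\lambda_i(x+(-1)^iy)$, $z_i=\psi''(u_i)$ and
$$\phi=-\frac1{128}\sum_{i=1}^m\lambda_i^{-2}\chi R_{i-1}\psi(u_i).$$
Let $\lambda_m\to\infty$ first, then $\lambda_{m-1}\to\infty$, and so on. The factor $\chi R_{i-1}$ does not involve $\lambda_i,\dots,\lambda_m$. So in this iterated limit we have, uniformly, $\phi=o(1)$ and
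$$128\,\phi_{xx}=\chi(1-R_m)+o(1),\quad128\,\phi_{yy}=\chi(1-R_m)+o(1),\quad128\,\phi_{xy}=-\chi Q+o(1).$$
By successive averaging over the periodic variables $u_m,\dots,u_1$, the integral $\iint\chi|Q|$ tends to a limit greater than $m/6$. Suitable finite $\lambda_i$ give the required function. $\square$

\textbf{Proof of Theorem 4, lower bounds}. For small $r$ put $m=\lfloor\log_{16}(1/r)\rfloor$, $\varepsilon=r/(120m^2)$ and $H=\varepsilon\Gamma_{m,\phi}$, where $\phi$ is either $\phi_0$ or the function of Lemma 1. Then
$$|H_{st}|\le\varepsilon(4\cdot16^m+m8^m)\le1,\qquad12\iint H\le r.$$
Hence $st+H$ is the distribution function of a pair in $\mathcal P_r$. For $\phi=\phi_0$, testing on $B\times B$ and using (\ref{hm}) gives
$$\mathsf a(X,Y)\ge\varepsilon m(m-2)^2\beta(3/2)^2\ge crm.$$
For the function of Lemma 1,
$$2\mathsf b(X,Y)=\iint|H_{st}|\ge\varepsilon\left(cm^2(m-2)^2-36m^2\right),$$
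which has order $rm^2$. This completes the proof of (\ref{orders}). $\square$

The two remaining examples share a construction. Let $\xi$ be a countable family of independent variables. Let $\{F_k\}$ be a strictly stationary sequence of random distribution functions on $[0,1]$ such that each $F_k(s)$ is a nonincreasing function of $\xi$ with mean $s$. Put $X_k=F_k^{-1}(U_k)$, where the $U_k$ are uniform and independent of each other and of $\xi$. Then $\X$ is strictly stationary with uniform marginals. It is associated, being a nondecreasing function of $\xi$ and the $U_k$. Its terms are conditionally independent given $\xi$, so
\begin{equation}
\Prob(X_0\le s,\,X_k\le t)-st=\cov(F_0(s),F_k(t)),\qquad k\ge1.\label{mix}
\end{equation}
Thus $\X\in\mathcal S$ whenever these covariances are separately concave in $s$ and $t$.

\textbf{Proof of Theorem 2, necessity}. Put $L_m=64^m$ for $m\ge3$. By monotonicity, $\sum_mmL_m\theta_{L_m}=\infty$. This remains true if $\theta_k$ is replaced by $\min\{\theta_k,1/k\}$, so assume that $\theta_k\le1/k$. Set $d_m=\theta_{L_m}-\theta_{L_{m+1}}$ and $a_m=(d_m/(10m^2))^{1/2}\le8^{-m}/(3m)$. Since $\theta_{L_m}=\sum_{j\ge m}d_j$ and $\sum_{m\le j}mL_m\le2jL_j$, we have
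\begin{equation}
\sum_mmL_md_m=\infty.\label{div}
\end{equation}

For each $m$ let $\zeta^m_k$ and $\eta^m_k$ be the signs of moving sums of length $L_m$ of two i.i.d.\ standard Gaussian sequences. All these Gaussian sequences are independent, and together they form $\xi$. Both sign sequences have correlation function $\kappa_m(k)=\frac2\pi\arcsin((1-|k|/L_m)_+)$, and $\sum_k\kappa_m(k)\ge2L_m/\pi$. Define
$$F_k(s)=s-\sum_{m\ge3}a_m\left(\zeta_k^m\ell_m(s)+\sqrt m\,\eta_k^mh_m(s)\right).$$
This is a distribution function, because $\sum a_m(2\cdot4^m+\sqrt m\,2^m)<1$. It is nonincreasing in $\xi$, because $\ell_m,h_m\ge0$. The covariance (\ref{mix}) equals $\sum_ma_m^2\kappa_m(k)\Gamma_{m,\phi_0}(s,t)$. Therefore $\X\in\mathcal S$ and
$$\cov(X_0,X_k)\le\sum_{m:\,L_m>k}d_m\le\theta_k.$$

Let $Z_n=\E(G_n(\mathbb I_B)|\xi)$. By conditional independence, $\E(G_n(\mathbb I_B)-Z_n)^2\le1$. Fix $M$. The contribution of the sequences $\eta^m$ with $m\le M$ to $Z_n$ is independent of the rest of $Z_n$. By (\ref{hm}) and the CLT for finitely dependent sequences, it converges to a normal law with variance
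$$v_M=\beta(3/2)^2\sum_{m\le M}a_m^2m(m-2)^2\sum_k\kappa_m(k)\ge c\sum_{m\le M}mL_md_m.$$
Hence $\limsup_n\Prob(|Z_n|\le x)\le2x/\sqrt{2\pi v_M}$ for all $x>0$. By (\ref{div}), $v_M\to\infty$. So $|Z_n|$, and with it $|G_n(\mathbb I_B)|$, tends to infinity in probability. $\square$

For Theorem 3 we place orthogonal variables with large maximal partial sums in the distant binary digits of $\X$. The next lemma is a stationary version of Menshov's example based on the Hilbert matrix (see \cite{KS}).

\textbf{Lemma 2}. \emph{Let $n\ge16$ be a power of $16$, and let $\xi_k$, $k\in\mathbb Z$, be independent strings of $2n$ independent fair signs. There is an even function $\Psi$ with $|\Psi|\le1$ such that the variables $\Psi_k=\Psi(\xi_{k-2n},\dots,\xi_{k-1})$ have the following properties.}

(i) \emph{Reversing one designated sign in every string replaces each $\Psi_k$ by $-\Psi_k$.}

(ii) \emph{$\E\Psi_k\Psi_l=0$ for $k\ne l$.}

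(iii) \emph{With probability at least $1/16$ there is an interval $I\subset[1,2n]$ of $n^{3/4}$ integers with $|\sum_{k\in I}\Psi_k|\ge\sqrt n\log n/(16\pi)$.}

\textbf{Proof}. Let $N=\sqrt n$. Let $A$ be the $N\times N$ matrix with entries $A_{ij}=1/(j-i)$ off the diagonal and zeros on it. By Hilbert's inequality, $\|A\|\le\pi$. Take $J$ uniform on $\{1,\dots,N\}$, a vector $\zeta$ of $N$ fair signs, and fair signs $\zeta_{il}$, $1\le i,l\le N$, all independent. Put
$$v_i=\sqrt NA_{iJ}+\left((\pi^2\mathrm{Id}-AA^T)^{1/2}\zeta\right)_i.$$
Then $\E vv^T=\pi^2\mathrm{Id}$ and $|v_i|\le2\pi\sqrt N$. With $\bar\zeta_i=N^{-1}\sum_l\zeta_{il}$, define
$$\psi_{(i-1)N+l}=\frac14\left(\frac{v_i}{\pi\sqrt N}+\zeta_{il}-\bar\zeta_i\right).$$
These $n$ variables are bounded by $1$. They are orthogonal, since $\E(\zeta_{il}-\bar\zeta_i)(\zeta_{il'}-\bar\zeta_i)=-1/N$ for $l\ne l'$. The sum over the $i$th group is $\sqrt Nv_i/(4\pi)$. On $\{J>\sqrt N\}$, the sum over the groups $J-\sqrt N\le i<J$ therefore equals $\frac N{4\pi}\sum_{d\le\sqrt N}1/d$ plus a term which is symmetric given $J$. This sum has $n^{3/4}$ terms, and it is at least $\sqrt n\log n/(16\pi)$ with probability at least $1/4$.

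Now multiply the last $2n-1$ signs of $\xi_k$ by the first one. Use disjoint sets of these products to generate a copy $\psi^k$ of the vector $\psi$, a sign $\eta_k$, and an indicator $\mu_k$ with mean $1/n$. There are enough of them, and all three objects are even in $\xi_k$. Call $k$ a marker if $\mu_k=1$ and $\mu_{k-n}=\dots=\mu_{k-1}=0$. Distinct markers are more than $n$ apart. Put $\Psi_{k+l}=\eta_k\psi^k_l$ for each marker $k$ and $1\le l\le n$, and let all other terms be zero.

Property (i) holds for the sign which determines $\eta_k$. Property (ii) follows by conditioning on the $\mu_k$. Finally, $[1,n]$ contains a marker with probability $(1-1/n)^n\ge1/4$, which gives (iii). $\square$

\textbf{Proof of Theorem 3, the counterexample}. Fix an integer $\gamma\ge\alpha+4$. For $j\ge1$ put
$$n_j=16^{2^j},\qquad b_j=\gamma\log_2n_j,\qquad\delta_j=n_j^{1-\gamma}.$$
Note that $b_{j+1}=2b_j$. Let $\{\Psi^j_k\}$ be given by Lemma 2 with $n=n_j$, independently for different levels $j$, and let $\xi$ be the family of all signs used. Let $\Sigma_k^j$ be the sum of the $4n_j^2$ signs which are the arguments of $\Psi_k^j$. Put $T_k=\sum_j\delta_j\Sigma^j_k$, so that $|T_k|\le1/2$.

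Given $\xi$, let $D_k$ be the distribution function of a number in $[0,1]$ with independent binary digits. Its digit in position $b_j$ equals $0$ with probability $(1+\Psi_k^j)/2$, and all its other digits are fair. Let $D$ be the uniform distribution function. Both functions are continuous on $\mathbb R$. Define
$$F_k(s)=s-T_kq(s)+\tfrac14(D_k-D)(2s-1/2).$$
This is a distribution function on $[0,1]$, since $1-T_kq'-1/2\ge0$.

Changing $\Psi_k^j$ does not affect $D_k$ at the multiples of $2^{1-b_j}$. It therefore changes $D_k$ by at most the mass of one interval between such points, which is at most $2^{j-b_j}\le\delta_j$. Switching an argument of $\Psi_k^j$ from $-1$ to $1$ increases $T_kq$ by $2\delta_jq$. This is at least $3\delta_j/8$ on $[1/4,3/4]$, and the last term of $F_k$ vanishes outside that interval. So $F_k(s)$, which is continuous in $\xi$, is nonincreasing in $\xi$.

At a dyadic point, $D_k-D$ is a polynomial in finitely many $\Psi^j_k$ which is affine in each of them and has no constant term. By (i), (ii) and independence of the levels, $\E D_k=D$ and $\cov(D_0(x),D_k(y))=0$ for $k\ne0$. Moreover, each $D_k$ is even in $\xi$ and each $T_l$ is odd, so they are uncorrelated. Thus $\E F_k(s)=s$, and (\ref{mix}) equals $\cov(T_0,T_k)q(s)q(t)$, where
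$$0\le\cov(T_0,T_k)\le\sum_{j:\,2n_j>k}4n_j^2\delta_j^2=O(k^{-\alpha}).$$
Hence $\X\in\mathcal S_\alpha$.

Let $g(x)=\sum_jb_j^{-1}\sin(2^{b_j}\pi x)$. Put $f(s)=g(2s-1/2)$ on $[1/4,3/4]$ and $f=0$ elsewhere. As $g(0)=g(1)=0$, the function $f$ is continuous. Splitting the series at $2^{b_j}=\delta^{-1/2}$ gives $\omega_f(\delta)=O(1/\log(1/\delta))$. We have
$$Z_k:=\E(f(X_k)|\xi)-\E f(X_k)=-T_k\int fq'+\frac14\int g\,d(D_k-D).$$

Fix $j$, and let $\{Z_k'\}$ be obtained by reversing the designated signs of level $j$. It has the same law as $\{Z_k\}$. The reversal changes $T_k$ by $O(1/n_j)$, and it acts on the law $D_k$ by flipping the digit in position $b_j$. This flip leaves the terms of $g$ with index greater than $j$ unchanged. It changes the earlier terms by $O(2^{-b_j/2})$ in total, and it reverses the sign of the $j$th term.

Writing $\{\cdot\}$ for the fractional part, we have $\sin(2^{b_j}\pi x)=(-1)^{\omega_{b_j}(x)}\sin(\pi\{2^{b_j}x\})$. The $b_j-1$ digits after position $b_j$ are fair, so the integral of this function against $D_k$ is $\Psi_k^j(2/\pi+O(2^{-b_j}))$. Altogether, uniformly in $k$ and $\xi$,
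$$Z_k-Z_k'=\frac{\Psi_k^j}{\pi b_j}+O(1/n_j).$$
Let $I$ range over the intervals of $n_j^{3/4}$ integers in $[1,2n_j]$. Since $b_j=\gamma\log_2n_j$, property (iii) gives a constant $c>0$ such that, for all large $j$,
$$\Prob\Big(\max_I\Big|\sum_{k\in I}Z_k\Big|\ge c\sqrt{n_j}\Big)\ge\frac1{32}.$$
Given $\xi$, the variables $f(X_k)-\E(f(X_k)|\xi)$ are independent, centered and bounded. By Hoeffding's inequality, the maximum over $I$ of the absolute values of their sums is $o(\sqrt{n_j})$ in probability. Hence, with probability bounded away from zero, the process $S_{\lfloor2n_jt\rfloor}(f)/\sqrt{2n_j}$ has an increment of size at least $c/3$ over a time interval of length $n_j^{-1/4}/2$. It cannot converge to a process with continuous paths. $\square$

\renewcommand{\refname}{\normalsize\textbf{References}}
\end{document}
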